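\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lay}{\mathcal{L}}
\newcommand{\Km}{\mathscr{K}_m}

\title{On the infinite depth limit of Tanimoto-type kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tanimoto kernel has been extended by Szedmak and Bach to real-valued functions, and this extension can be placed on top of any other kernel by comparing kernel values on a set of basis elements. The result is again a kernel, so the construction can be repeated. This paper determines what remains after infinitely many repetitions. For every finite basis and every initial kernel the Gram matrices converge. If the basis is connected, the limit on the whole domain is the Tanimoto kernel of a single scalar feature, which takes at most two values on the basis. The same holds for an arbitrary basis measure if the kernel is bounded away from zero. Under this bound, the worst-case depth needed to reach accuracy $\varepsilon$ on $n$ basis elements is shown to be of order $n^2\log(1/\varepsilon)$. Two well separated clusters survive at every basis size, while a connected continuum of basis elements collapses to a point. Finally, the case of three basis elements is solved in closed form.
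\end{abstract}

\section{Introduction}

Many learning methods describe an object by its similarities to a collection of reference objects. Two objects can then be compared through these lists of similarities. A standard tool for comparing lists is the Jaccard index \cite{Jaccard}, known in kernel methods as the Tanimoto kernel. Its version for nonnegative vectors, the MinMax kernel, is widely applied to molecular fingerprints \cite{Ralaivola}. Signed vectors were treated by Li \cite{Li} and real-valued functions by Szedmak and Bach \cite{SB}. The corresponding distance goes back to Marczewski and Steinhaus \cite{MS}. In \cite[Section 6]{SB} the general kernel is applied to the features $(\kappa(u,b))_{b\in\B}$, where $\kappa$ is any kernel and $\B$ is a set of basis elements. This turns one kernel into another, with no parameter besides the basis. We call it a \emph{Tanimoto layer}.

Repeated transformations of similarities appear in two lines of work. In the kernels of deep networks \cite{Cho}, a layer applies a scalar map to each normalized entry, and for a wide class of activations the entries approach a common fixed point \cite{Joudaki}. In clustering, a matrix is repeatedly replaced by the matrix of similarities between its rows. The CONCOR method \cite{Breiger} uses the Pearson correlation for this, and Dubnov et al.\ \cite{Dubnov} use a statistical proximity of distance profiles. Both are observed to produce two clusters, and they are the closest relatives of our problem. Here all entries interact, and convergence is harder to prove. For CONCOR there is a local theorem in every order \cite{AHlocal}, which corrects an estimate of Kruskal, and there are global theorems for matrices of order three \cite{AH3} and four \cite{Cheng}. We know of no earlier analysis of the Tanimoto iteration.

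This paper asks whether a stack of Tanimoto layers converges, and to which kernel. We prove global convergence for bases of every size, identify the limit both on and off the basis, and find the sharp order of the required depth.

\subsection{Notations}

Throughout, $(\X,\mu)$ is a probability space, and all sets and functions are measurable. A finite basis $\B\subseteq\X$ corresponds to a measure concentrated on $\B$ that gives positive mass to each of its elements. We write $\|f\|_1=\int|f|\,d\mu$, and $I_P$ for the indicator function of a set $P$. The pointwise minimum and maximum are $f\wedge g$ and $f\vee g$. The norm $\|K\|_\infty$ and the infimum $\inf K$ of a kernel are taken over \emph{all} pairs of points, including those outside the support of $\mu$.

A number $0<m<1$ serves as a lower bound for the kernels. The letters $C$ and $c$, and the symbol $O(\cdot)$, stand for positive constants that depend only on $m$ and may change from line to line. In particular they do not depend on $\mu$.

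\section{Kernels on top of kernels}

We work with the following three objects.
\begin{itemize}
\item {\bf General Tanimoto kernel \cite{SB}:} For $f,g\in L_1(\mu)$,
\[
T(f,g)=\frac{\|f\|_1+\|g\|_1-\|f-g\|_1}{\|f\|_1+\|g\|_1+\|f-g\|_1},\qquad T(0,0)=0 .
\]
For nonnegative functions it equals $\int f\wedge g\,d\mu\big/\int f\vee g\,d\mu$. The function $1-T$ is a metric on the nonzero elements of $L_1(\mu)$ \cite{MS}. This is the only cited result that our proofs use.
\item {\bf Scalar Tanimoto kernel:} For numbers $x,y\ge0$,
\[
\tau(x,y)=\frac{x\wedge y}{x\vee y},\qquad \tau(0,0)=0 .
\]
For positive arguments it is the Laplace kernel $e^{-|\log x-\log y|}$.
\item {\bf Tanimoto layer:} For a kernel $K$ with integrable rows,
\[
(\Lay K)(u,v)=T\big(K(u,\cdot),K(v,\cdot)\big).
\]
If $\mu$ is uniform on a finite basis, this is the construction of \cite[Section 6]{SB}.
\end{itemize}

Let $\Km$ be the set of functions $K:\X\times\X\to[m,1]$ for which $d=1-K$ is a pseudometric. Every output of a layer that is bounded below by $m$ belongs to $\Km$. For example, if $m\le\kappa\le1$, as for a Gaussian kernel on a bounded set, then $\Lay\kappa\in\Km$.

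For $K\in\Km$ the triangle inequality reads
\begin{equation}\label{eq:rows}
|K(u,z)-K(v,z)|\le d(u,v).
\end{equation}
For functions with values in $[m,1]$ we have $1-T(f,\tilde f)\le\|f-\tilde f\|_1/m$, and therefore
\begin{equation}\label{eq:lip}
|T(f,g)-T(\tilde f,\tilde g)|\le\big(\|f-\tilde f\|_1+\|g-\tilde g\|_1\big)/m .
\end{equation}
The minimum of two rows of $K$ is at least $\inf K$ and their maximum is at most $1$, so $\inf\Lay K\ge\inf K$. Thus $\Lay$ maps $\Km$ into itself, and by (\ref{eq:lip}) it is continuous in the supremum norm. It also commutes with restriction to a subset of $\X$ of full measure.

Given $K_0\in\Km$, we put
\[
K_t=\Lay^tK_0,\quad d_t=1-K_t,\quad s_t=\inf K_t,\quad
\delta_t=s_{t+1}-s_t,\quad \eta_t=\|K_{t+1}-K_t\|_\infty .
\]
Then $0\le\delta_t\le\eta_t\le1-s_0$, and $s_t$ increases to a limit $s_\infty$.

\section{Main results}

This section collects the statements. We begin with an arbitrary measure, and then specialize to finite bases and to connected domains. The proofs start in Section~\ref{sec:background}.

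\subsection{Arbitrary measures}

\begin{proposition}\label{prop:limit}
For every $K_0\in\Km$,
\begin{equation}\label{eq:length}
\sum_{t=0}^\infty\|K_{t+1}-K_t\|_\infty\le C(1-s_0).
\end{equation}
The uniform limit of the sequence $K_t$ has the form
\begin{equation}\label{eq:limit}
K_\infty(u,v)=\frac{\min(h(u),h(v))}{\max(h(u),h(v))},
\end{equation}
where $h:\X\to[s_\infty,1]$ and $h\in\{s_\infty,1\}$ almost everywhere. Conversely, if $s>0$ and $h:\X\to[s,1]$ takes values in $\{s,1\}$ almost everywhere, then the kernel (\ref{eq:limit}) is fixed by $\Lay$.
\end{proposition}

Whatever the dimension of the data, infinite depth therefore leaves one scalar feature. The basis is divided into at most two \emph{blocks}, on which this feature takes its extreme values. Points outside the basis can take intermediate values.

The next statement says that depth cannot pull nearby points far apart, and that it preserves a clear division into two clusters.

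\begin{proposition}\label{prop:stable}
Let $K_0\in\Km$.
\begin{enumerate}[(i)]
\item For all $t$ and all $u,v\in\X$ we have $d_t(u,v)\le C\,d_0(u,v)$.
\item Let $\X$ be the disjoint union of sets $P$ and $Q$, with measures $p,q>0$ and $d_0$-diameters $D_P,D_Q$. Then
\begin{equation}\label{eq:stable}
\sup_t\|K_t-K_0\|_\infty\le C\Big(\frac{D_P}{q}+\frac{D_Q}{p}\Big).
\end{equation}
If $\inf_{P\times Q}d_0$ exceeds the right-hand side, the limit has two blocks, and up to null sets they are $P$ and $Q$.
\end{enumerate}
\end{proposition}

\subsection{Finite bases}

For a finite basis no lower bound is needed, and the initial kernel may take both signs.

\begin{corollary}\label{cor:finite}
Let $\B$ be a finite basis, and let $\kappa:\X\times\X\to\mathbb R$ be any function such that no row $\kappa(b,\cdot)$, $b\in\B$, vanishes identically on $\B$. Join $b,b'\in\B$ by an edge if $\Lay\kappa(b,b')>0$.
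\begin{enumerate}[(i)]
\item The sequence $\Lay^t\kappa$ converges on $\B\times\B$. The limit is zero between different components of the graph. Each component splits into at most two blocks, and the limit equals $1$ within a block and a positive constant between the two.
\item If the graph is connected, then $\Lay^t\kappa(u,v)\to\tau(h(u),h(v))$ for all $u,v\in\X$, where $h:\X\to[0,1]$ takes at most two values on $\B$.
\end{enumerate}
\end{corollary}

A basis element with a vanishing row contributes a zero coordinate to every layer after the first, so it can be discarded. Hence the Gram matrices converge in all cases. Their speed is given by the following result.

\begin{proposition}\label{prop:rate}
Let $\X=\B$ be finite, and let every point have mass at least $w$. For every $K_0\in\Km$,
\begin{equation}\label{eq:upper}
\|K_t-K_\infty\|_\infty\le Ce^{-cw^2t}.
\end{equation}
For the uniform measure on $n\ge4$ points there is a positive semidefinite $K_0\in\mathscr K_{1/2}$ with
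\begin{equation}\label{eq:lower}
\|K_t-K_\infty\|_\infty\ge\frac14\Big(1-\frac{2}{(n-1)(n-2)}\Big)^t\qquad\text{for all }t .
\end{equation}
\end{proposition}

For fixed $m\le1/2$, and for $\varepsilon\le1/8$, the worst-case number of layers needed to reach accuracy $\varepsilon$ on a uniform basis is thus $\Theta(n^2\log(1/\varepsilon))$.

\subsection{Connected domains}

By Proposition~\ref{prop:stable}(i), the limiting distance between two blocks is at most $C$ times the smallest initial distance between them. A basis without gaps therefore cannot be split.

\begin{corollary}\label{cor:connected}
Let $K_0\in\Km$. Suppose that $(\X,d_0)$ is connected and that every ball of positive radius has positive measure. Then $K_\infty\equiv1$. If every ball of radius $r\le1$ has measure at least $\alpha r^\nu$, with $\alpha,\nu>0$, then $\|1-K_t\|_\infty\le C't^{-1/\nu}$ for $t\ge1$, where $C'$ depends only on $m$, $\alpha$ and $\nu$.
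\end{corollary}

We do not estimate how the constants depend on $m$. We also leave open the case of infinite bases on which no iterate is bounded away from zero, and the behavior off the basis when the graph of Corollary~\ref{cor:finite} is disconnected.

\section{Background}\label{sec:background}

The proofs rest on one observation. If a layer barely increases the infimum of the kernel, then nearly all the mass lies close to two points, and the layer acts almost as if the basis had two elements. We first compute that case exactly.

Let $\X$ be the disjoint union of $P$ and $Q$, with measures $p,q\ge0$. Write $\varphi_{x,y}=xI_P+yI_Q$, and fix $s\in[m,1]$. For $x,\tilde x\in[s,1]$ we have, at every point,
\begin{equation}\label{eq:model}
\varphi_{x,s/x}\wedge\varphi_{\tilde x,s/\tilde x}
=\tau(x,\tilde x)\,\big(\varphi_{x,s/x}\vee\varphi_{\tilde x,s/\tilde x}\big),
\qquad\text{so}\qquad
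T(\varphi_{x,s/x},\varphi_{\tilde x,s/\tilde x})=\tau(x,\tilde x).
\end{equation}
For $x,y\in[s,1]$ put
\[
\hat x=T(\varphi_{x,y},\varphi_{1,s})=\frac{px+qs}{p+qy},\qquad
\hat y=T(\varphi_{x,y},\varphi_{s,1})=\frac{ps+qy}{px+q}.
\]
With $e=xy-s$, direct expansion gives
\[
\hat x-x=-\frac{q\,e}{p+qy},\qquad
\hat y-y=-\frac{p\,e}{px+q},\qquad
\hat x\hat y-s=\frac{pq(1-s)\,e}{(p+qy)(px+q)} .
\]
The numbers $p+qy$ and $px+q$ lie in $[m,1]$, and their product is at least $pq$. Hence
\begin{equation}\label{eq:twopoint}
|\hat x\hat y-s|\le(1-m)|e|,\qquad
|e|\le|\hat x-x|+|\hat y-y|\le|e|/m .
\end{equation}
Thus the curve $xy=s$ attracts at a rate that does not depend on $p$ and $q$, and on this curve the Tanimoto kernel is scalar. We now transfer these facts to an arbitrary measure.

\begin{proposition}\label{prop:onestep}
Let $K\in\Km$, $K'=\Lay K$, $s=\inf K$, $s'=\inf K'$ and $\eta=\|K'-K\|_\infty$. For any $a,b\in\X$ define
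\[
\gamma=K'(a,b)-s,\qquad P=\{z: K(a,z)\ge K(b,z)\},\qquad Q=\X\setminus P,
\]
\[
x(u)=K(u,a),\qquad y(u)=K(u,b),\qquad E=\sup_u|x(u)y(u)-s| .
\]
Define $x',y',E'$ in the same way from $K'$ and $s'$. Then, for all $u,v\in\X$:
\begin{enumerate}[(a)]
\item $\int d(a,\cdot)\wedge d(b,\cdot)\,d\mu\le\gamma/m$, and $0\le K(a,b)-s\le C\gamma$.
\item $E'\le(1-m)E+C\gamma$, \ $E\le2\eta+C\gamma$, and $|x'(u)-x(u)|\le C(E+\gamma)$.
\item $\|K(u,\cdot)-\varphi_{x(u),s/x(u)}\|_1\le C(E+\gamma)$, and $|K'(u,v)-\tau(x(u),x(v))|\le C(E+\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\epsilon$ be the integral in (a). In the MinMax form of $K'(a,b)$ the denominator is $1-\epsilon$ and the numerator is at least $s$. So $s+\gamma\ge s/(1-\epsilon)\ge s+m\epsilon$, which is the first claim. The triangle inequality gives
\[
d(a,z)\vee d(b,z)\le d(a,b)+d(a,z)\wedge d(b,z),
\]
so the numerator is also at least $K(a,b)-\epsilon$. Hence $K(a,b)\le s+\gamma+\epsilon$, and (a) is proved.

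By (\ref{eq:rows}), we have $|K(u,z)-x(u)|\le d(a,z)$ on $P$ and $|K(u,z)-y(u)|\le d(b,z)$ on $Q$. Therefore
\begin{equation}\label{eq:step}
\|K(u,\cdot)-\varphi_{x(u),y(u)}\|_1\le\epsilon\le\gamma/m .
\end{equation}
Together with (a), this shows that the rows of $a$ and $b$ are within $C\gamma$ of $\varphi_{1,s}$ and $\varphi_{s,1}$. By (\ref{eq:lip}),
\[
x'(u)=\hat x+O(\gamma),\qquad y'(u)=\hat y+O(\gamma),
\]
where $\hat x,\hat y$ are computed from $x(u),y(u)\in[s,1]$. Since $0\le s'-s\le\gamma$, the three claims of (b) follow from (\ref{eq:twopoint}).

Finally, $|y(u)-s/x(u)|\le E/m$, so (\ref{eq:step}) gives the first claim of (c). The second then follows from (\ref{eq:lip}) and (\ref{eq:model}).
\end{proof}

\section{Convergence of the layers}

The errors in Proposition~\ref{prop:onestep} are small when $(a,b)$ is nearly a least similar pair. This pair may change from layer to layer. However, part (a) shows that a pair which is good for one layer is also good for the preceding one. We can therefore use a single pair for several consecutive layers, by choosing it at the last of them.

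\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Fix a pair $(a,b)$, and let $\gamma_j,x_j,E_j$ be the quantities of Proposition~\ref{prop:onestep} for $K=K_j$. By (c), the kernel $K_{j+1}$ is within $C(E_j+\gamma_j)$ of $\tau(x_j(u),x_j(v))$. Apply this at $j$ and at $j+1$. Since $\tau$ is Lipschitz on $[m,1]^2$, part (b) gives
\[
\eta_{j+1}\le C(E_j+\gamma_j+\gamma_{j+1}).
\]
Take $j=t+N-1$, iterate the first inequality of (b) down to $E_t$, and then use the second. We obtain
\begin{equation}\label{eq:block}
\eta_{t+N}\le C_0(1-m)^{N-1}\eta_t+C_0\sum_{j=t}^{t+N}\gamma_j ,
\end{equation}
where $C_0$ depends only on $m$. Fix $N=N(m)$ such that $C_0(1-m)^{N-1}\le1/2$.

Given $t$ and $\xi>0$, choose $(a,b)$ with $K_{t+N+1}(a,b)\le s_{t+N+1}+\xi$. Then $\gamma_{t+N}\le\delta_{t+N}+\xi$. By (a),
\[
\gamma_{j-1}=\big(K_j(a,b)-s_j\big)+\delta_{j-1}\le C\gamma_j+\delta_{j-1}.
\]
Use this $N$ times, substitute into (\ref{eq:block}), and let $\xi\to0$. The result no longer involves the pair:
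\[
\eta_{t+N}\le\frac12\eta_t+C\sum_{j=t}^{t+N}\delta_j .
\]
Recall that $\sum_j\delta_j\le1-s_0$ and $\eta_t\le1-s_0$. Every partial sum $S$ of the series $\sum_t\eta_t$ therefore satisfies
\[
S\le N(1-s_0)+\tfrac12S+C(N+1)(1-s_0).
\]
This proves (\ref{eq:length}). The uniform limit $K=K_\infty$ belongs to $\Km$, has infimum $s=s_\infty$, and is fixed by $\Lay$.

To identify it, choose pairs $(a_i,b_i)$ with $K(a_i,b_i)\to s$, and apply Proposition~\ref{prop:onestep} to $K$. Here $\eta=0$ and $\gamma\to0$, so $E\to0$ by (b). Put $h_i=K(\cdot,a_i)$. Part (c), with $u=a_i$ in its first claim, gives
\begin{equation}\label{eq:approx}
\int\operatorname{dist}(h_i,\{s,1\})\,d\mu\to0,\qquad
\sup_{u,v}|K(u,v)-\tau(h_i(u),h_i(v))|\to0 .
\end{equation}
The second statement shows that $d=1-K$ is a uniform limit of totally bounded pseudometrics, so it is totally bounded. After passing to a subsequence, $(a_i)$ is a Cauchy sequence for $d$. By (\ref{eq:rows}), $h_i$ then converges uniformly to some $h:\X\to[s,1]$, and (\ref{eq:approx}) gives the stated form of $K$.

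For the converse, take $P=\{h=1\}$. The row of $u$ equals $\varphi_{h(u),s/h(u)}$ almost everywhere, so the kernel is fixed by (\ref{eq:model}).
\end{proof}

\section{Stability via the logarithmic distance of rows}

Inequality (\ref{eq:lip}) allows each layer to expand distances by a factor $1/m$. A better bound holds for Thompson's metric \cite{Thompson} between rows,
\[
\rho_t(u,v)=\sup_z|\log K_t(u,z)-\log K_t(v,z)| .
\]
Taking $z=v$ for the lower bound and using (\ref{eq:rows}) for the upper bound, we have
\begin{equation}\label{eq:rho}
d_t\le-\log K_t\le\rho_t\le d_t/m .
\end{equation}
We show that a layer can expand this metric only in proportion to how far it moves the kernel.

\begin{proposition}\label{prop:weights}
Let $K\in\Km$, $K'=\Lay K$ and $\eta=\|K'-K\|_\infty$. For $u,v,k\in\X$ put $\psi=\log K(v,\cdot)-\log K(u,\cdot)$. There are functions $\omega_\theta$ on $\X$, $0\le\theta\le1$, such that
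\[
\log K'(v,k)-\log K'(u,k)=\int_0^1\!\!\int\psi\,\omega_\theta\,d\mu\,d\theta,
\qquad|\omega_\theta|\ge m,\qquad\|\omega_\theta\|_1\le1+C\eta .
\]
Moreover, $\omega_\theta(z)<0$ whenever $K(u,z)\wedge K(v,z)>K(k,z)$.
\end{proposition}

\begin{proof}
Put $f_\theta=K(u,\cdot)^{1-\theta}K(v,\cdot)^\theta$ and $g=K(k,\cdot)$. Let $F=\int f_\theta\wedge g\,d\mu$ and $G=\int f_\theta\vee g\,d\mu$, and define
\[
\omega_\theta=\frac{f_\theta}{F}\,I_{\{f_\theta\le g\}}-\frac{f_\theta}{G}\,I_{\{f_\theta>g\}} .
\]
At each point of $\X$, the functions $f_\theta\wedge g$ and $f_\theta\vee g$ are Lipschitz in $\theta$. Apart from at most one value of $\theta$, their derivatives are $\psi f_\theta I_{\{f_\theta\le g\}}$ and $\psi f_\theta I_{\{f_\theta>g\}}$. By Fubini's theorem, $\log(F/G)$ is absolutely continuous with derivative $\int\psi\,\omega_\theta\,d\mu$. This gives the integral formula. The lower bound on $|\omega_\theta|$ and the claim about its sign follow from the definition.

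Since $F=\int_{f_\theta\le g}f_\theta\,d\mu+\int_{f_\theta>g}g\,d\mu$, we have
\[
\|\omega_\theta\|_1=1+\frac1F\int_{f_\theta>g}\big(T(f_\theta,g)f_\theta-g\big)\,d\mu
\le1+\frac{\Delta(f_\theta,g)}{m},
\]
where $\Delta(f,g)=\|T(f,g)(f\vee g)-f\wedge g\|_1$. By (\ref{eq:lip}), $\Delta$ is $C$-Lipschitz in the $L_1$ norm on functions with values in $[m,1]$. By (\ref{eq:model}), it vanishes on any two members of a family $\{\varphi_{x,s/x}:s\le x\le1\}$.

Choose $a,b$ with $K'(a,b)\le\inf K'+\xi$. In Proposition~\ref{prop:onestep} we then have $\gamma\le\eta+\xi$ and $E\le C(\eta+\xi)$. By part (c), every row of $K$ is within $C(\eta+\xi)$ of one common family of this kind. The family is closed under weighted geometric means, and these means have partial derivatives at most $1/m$ on $[m,1]^2$. So $f_\theta$ is also within $C(\eta+\xi)$ of the family. Hence $\Delta(f_\theta,g)\le C(\eta+\xi)$, and we let $\xi\to0$.
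\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Proposition~\ref{prop:weights} gives $\rho_{t+1}\le(1+C\eta_t)\rho_t$. The product of these factors is bounded by (\ref{eq:length}). With (\ref{eq:rho}) we obtain $d_t\le C_1d_0$ for a constant $C_1=C_1(m)\ge1$, which is (i).

For (ii), put
\[
\Lambda=\frac{D_P}{q}+\frac{D_Q}{p},\qquad
\sigma_t=\frac1{pq}\int_P\int_QK_t\,d\mu\,d\mu,\qquad
\epsilon_t^P=\inf_{a\in P}\int_Pd_t(a,\cdot)\,d\mu ,
\]
and define $\epsilon^Q_t$ likewise. By (i), the entries of $K_t$ within $P$ or within $Q$ are at least $1-C_1\Lambda$. By (i) and (\ref{eq:rows}), the entries on $P\times Q$ differ from $\sigma_t$ by at most $C_1\Lambda$. It remains to control $\sigma_t$. Let $t^*\le\infty$ be the first time at which $1-\sigma_t\le2C_1\Lambda$. For $t<t^*$, every entry within a cluster is larger than every entry between the clusters.

\emph{Shrinking of a cluster.} Let $R_t=\sup_{u,v\in P}\rho_t(u,v)$, so that $R_t\le CD_P$. Fix $t<t^*$ and $u,v\in P$. Write $\psi_t=\log K_t(v,\cdot)-\log K_t(u,\cdot)$ and $\bar R=(1+C\eta_t)R_t$, so that $|\psi_{t+1}|\le\bar R$ everywhere.

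If $k\in Q$, the weights of Proposition~\ref{prop:weights} are negative on $P$. For $z\in P$, (\ref{eq:rho}) gives
\[
-\psi_t(z)=\log K_t(u,z)-\log K_t(v,z)\le-d_t(u,z)+R_t .
\]
On $Q$ we use $|\psi_t|\le R_t$. The integral formula then yields $\psi_{t+1}(k)\le\bar R-m\epsilon^P_t$. Exchanging $u$ and $v$, we get $|\psi_{t+1}|\le\bar R-m\epsilon_t^P$ on $Q$.

Now apply Proposition~\ref{prop:weights} to the next layer, with an arbitrary $k$. Since $\int_Q|\omega_\theta|\,d\mu\ge mq$, we obtain
\[
R_{t+2}\le(1+C\eta_{t+1})(1+C\eta_t)R_t-m^2q\,\epsilon_t^P .
\]
Thus $m^2q\,\epsilon^P_t\le R_t-R_{t+2}+CD_P(\eta_t+\eta_{t+1})$. Summing with the help of (\ref{eq:length}), and treating $Q$ in the same way, we find
\begin{equation}\label{eq:spread}
\sum_{t<t^*}(\epsilon_t^P+\epsilon_t^Q)\le C\Lambda .
\end{equation}

\emph{Drift between the clusters.} Let $a\in P$, $b\in Q$ and $r=K_t(a,b)$. By (\ref{eq:rows}), the rows of $a$ and $b$ are within
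\[
\ell(a,b)=\int_Pd_t(a,\cdot)\,d\mu+\int_Qd_t(b,\cdot)\,d\mu
\]
of $\varphi_{1,r}$ and $\varphi_{r,1}$, respectively. As $T(\varphi_{1,r},\varphi_{r,1})=r$, inequality (\ref{eq:lip}) gives $|K_{t+1}(a,b)-K_t(a,b)|\le2\ell(a,b)/m$. By the triangle inequality, the average of $\ell$ over $P\times Q$ is at most $2(\epsilon_t^P+\epsilon_t^Q)$. Hence (\ref{eq:spread}) implies $|\sigma_t-\sigma_0|\le C\Lambda$ for all finite $t\le t^*$.

If $t^*=\infty$, this proves (\ref{eq:stable}). If $t^*<\infty$, it gives $1-\sigma_0\le C\Lambda$ and so $1-s_0\le C\Lambda$. All the kernels $K_t$ take values in $[s_0,1]$, so (\ref{eq:stable}) holds in this case too.

Under the last hypothesis of (ii), $K_\infty<1$ on $P\times Q$. Then $h(u)\ne h(v)$ for all $u\in P$ and $v\in Q$. Since $h$ takes at most two values almost everywhere, the blocks are $P$ and $Q$.
\end{proof}

\section{Depth needed for a finite basis}

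\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Write $\kappa_t=\Lay^t\kappa$. For $t\ge1$ this kernel is nonnegative and symmetric, and $\kappa_t(b,b)=1$ for $b\in\B$. Moreover, $\kappa_{t+1}(u,v)>0$ if and only if $\kappa_t(u,b)\kappa_t(v,b)>0$ for some $b\in\B$. So the entries between different components stay zero, and each component evolves under the layer defined by its own normalized measure. We may therefore assume that the graph is connected.

Call $u$ active if $\kappa_1(u,b)>0$ for some $b\in\B$. An inactive point has a zero row for all $t\ge2$, and we put $h(u)=0$. By connectedness, after finitely many layers $\kappa_t$ is positive on all pairs of active points. On any finite set $\mathcal Y\supseteq\B$ of active points it then belongs to some $\Km$, and Proposition~\ref{prop:limit} applies.

It remains to make $h$ independent of $\mathcal Y$. Fix $b_1\in\B$. Since $h(b_1)\in\{s_\infty,1\}$, the function $\kappa_\infty(\cdot,b_1)$ equals $h$ or $s_\infty/h$ on $\mathcal Y$. Both give the same kernel (\ref{eq:limit}), so we can take $h=\kappa_\infty(\cdot,b_1)$ throughout.
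\end{proof}

For the rate, we bound the whole remaining motion by the current increase of the infimum. This bound plays the role of the \L{}ojasiewicz inequality in the analysis of descent methods \cite{Absil}.

\begin{proof}[Proof of (\ref{eq:upper})]
We claim that
\begin{equation}\label{eq:loj}
\sup_{l\ge t}\|K_l-K_t\|_\infty\le Cw^{-2}\delta_t .
\end{equation}
Choose $a,b$ with $K_{t+1}(a,b)=s_{t+1}$. If $K_t(a,b)=1$, the two rows agree and $s_{t+1}=1$. The left side of (\ref{eq:loj}) then equals $\delta_t$.

Otherwise, take the sets $P\ni a$ and $Q\ni b$ of Proposition~\ref{prop:onestep}, where now $\gamma=\delta_t$. Both have mass at least $w$. By part (a), each point of $P$ is within $d_t$-distance $\delta_t/(mw)$ of $a$, and the same holds for $Q$ and $b$. Applying (\ref{eq:stable}) with initial kernel $K_t$ proves the claim.

Put $r_t=s_\infty-s_t$. Then (\ref{eq:loj}) gives $r_t\le Cw^{-2}(r_t-r_{t+1})$, so $r_t\le e^{-cw^2t}$. Let $M=\lceil w^{-2}\rceil$. Some $j$ with $t\le j<t+M$ satisfies $\delta_j\le r_t/M\le w^2r_t$. Using (\ref{eq:loj}) at this $j$, we get $\|K_{t+M}-K_\infty\|_\infty\le Cr_t$. Since $w^2M\le2$, inequality (\ref{eq:upper}) follows.
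\end{proof}

The restriction to $\X=\B$ is necessary. Let $\B=\{b_1,b_2\}$ and $\X=\B\cup\{u\}$, and let $K_0$ be the scalar Tanimoto kernel of the feature with values $1,\theta,1/2$ at $b_1,b_2,u$. The entry $K_t(b_1,b_2)=\theta$ never changes. For $1/2\le\theta<1$, Proposition~\ref{prop:limit} therefore gives $s_\infty=\theta$, and so $K_\infty(u,b_1)\ge\theta$. For $\theta=1$ the kernel is fixed, and $K_\infty(u,b_1)=1/2$. The limit is discontinuous in $K_0$, so no uniform rate holds off the basis.

\section{Collapse of connected domains}

\begin{proof}[Proof of Corollary~\ref{cor:connected}]
We have $|h(u)-h(v)|\le1-K_\infty(u,v)\le C_1d_0(u,v)$, so $h$ is continuous. It takes values in $\{s_\infty,1\}$ on a dense set, and hence everywhere. By connectedness it is constant, and $K_\infty\equiv1$.

For the rate, put $r_t=1-s_t$ and suppose that $r_{t+1}>0$. Let $0<\xi\le r_{t+1}/2$, and choose $a,b$ with $K_{t+1}(a,b)\le s_{t+1}+\xi$. By (\ref{eq:rows}) and (\ref{eq:lip}) we have $d_{t+1}\le d_t/m$, so $\ell=d_t(a,b)\ge mr_{t+1}/2$.

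By connectedness there is a point $z$ with $d_t(a,z)=\ell/2$, and then $d_t(b,z)\ge\ell/2$. On the $d_0$-ball of radius $\ell/(4C_1)$ around $z$, both $d_t(a,\cdot)$ and $d_t(b,\cdot)$ are at least $\ell/4$. Proposition~\ref{prop:onestep}(a) gives
\[
\frac{\delta_t+\xi}{m}\ge\alpha\Big(\frac{\ell}{4C_1}\Big)^\nu\frac\ell4 .
\]
Letting $\xi\to0$, we obtain $r_t-r_{t+1}\ge c'r_{t+1}^{\nu+1}$ with $c'=c'(m,\alpha,\nu)>0$. Hence at most $1+2^{(i+1)\nu}/c'$ indices $t$ satisfy $2^{-i-1}<r_t\le2^{-i}$. Summing over $i$ proves the bound.
\end{proof}

\section{An exactly solvable case}

When the Gram matrix has three distinct rows, the following family has a conserved quantity, and its limit can be written down.

\begin{proposition}\label{prop:exact}
Let $\mu$ be uniform on $\X=\{b_1,\dots,b_n\}$, $n\ge3$, and let $K_0\in\Km$ equal $1$ on $\{b_3,\dots,b_n\}^2$. Put $x=K_0(b_1,b_3)$, $y=K_0(b_1,b_2)$ and $z=K_0(b_2,b_3)$, and suppose that
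\begin{equation}\label{eq:order}
z\le y,\qquad(n-2)(1-x)\le1-y .
\end{equation}
Then $K_\infty(b_1,b_3)=1$, and
\begin{equation}\label{eq:exact}
1-K_\infty(b_1,b_2)=n\,\frac{(1-y)-(n-2)(1-x)}{2+(n-2)x}.
\end{equation}
\end{proposition}

\begin{proof}
The rows of $b_3,\dots,b_n$ agree at every layer. Condition (\ref{eq:order}) implies $z\le y\le x$, so one layer produces
\[
x'=\frac{(n-1)x+z}{n-1+y},\qquad
y'=\frac{2y+(n-2)z}{2+(n-2)x},\qquad
z'=\frac{(n-1)z+y}{n-1+x}.
\]
Put $U=2+(n-2)x$ and $V=n-1+y$. Then
\[
U'V=V'U=2(n-1)+(n-1)(n-2)x+2y+(n-2)z ,
\]
so $U/V$ is conserved. The second inequality of (\ref{eq:order}) says that $U\ge V$, and it therefore persists. The first also persists, because the numerator of $y'$ is at least that of $z'$ and its denominator is at most that of $z'$.

By Proposition~\ref{prop:limit}, two of the points $b_1,b_2,b_3$ end in the same block. So the largest of the three entries tends to $1$, and $U$ tends to $n$. By conservation, $V$ tends to $n$ times the initial value of $V/U$, which is (\ref{eq:exact}).
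\end{proof}

\begin{proof}[Proof of (\ref{eq:lower})]
Take $y=3/4$, $x=1-1/(4(n-2))$ and $z=xy$. This is the scalar Tanimoto kernel of the feature with values $x,xy,1,\dots,1$, so it is positive semidefinite and belongs to $\mathscr K_{1/2}$. Here $U=V$. Thus $K_\infty\equiv1$, and $(n-2)(1-x)=1-y$ at every layer. It follows that
\[
z'-z=\frac{(y-z)+z(1-x)}{n-1+x}\le\frac{2(1-x)}{n-1}\le\frac{2(1-z)}{(n-1)(n-2)},
\]
where we used $y-z\le1-x$ from (\ref{eq:rows}). Initially $1-z\ge1/4$, and (\ref{eq:lower}) follows by induction.
\end{proof}

The same example shows that the factor $1/q$ in (\ref{eq:stable}) has the right order. With $Q=\{b_2\}$, both $D_P$ and $q$ are of order $1/n$, and the kernel moves by at least $1/4$.

For $n=3$, every kernel in $\Km$ satisfies (\ref{eq:order}) after relabeling. If its off-diagonal entries are $z\le y\le x$, the limiting distance between the blocks is $3(x-y)/(2+x)$. The limit is thus constant exactly when the two largest similarities are equal. For any $n$, the convergence in (\ref{eq:upper}) is uniform on $\Km$, so the initial Gram matrices with a constant limit form a closed set. We do not know whether this set has Lebesgue measure zero when $n\ge4$.

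\end{document}
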